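# Sharp Thresholds for Recovering Latent Factor Structure from the Parent-Sharing Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Clique-based methods learn a latent factor model from its parent-sharing graph, which joins two observed variables when they have a common latent parent. Kim and Zhou (2026) recover the structure from this graph when every factor has a unique child. If each of $d$ factors is a parent of each of $p$ variables independently with probability $\alpha$, unique children appear once $p\alpha(1-\alpha)^d$ passes $\log d$. We ask how much of this requirement is needed, and find that $(1-\alpha)^d$ can be replaced by $(1-\alpha^2)^d$. Suppose $d\le p$ and $d$ grows faster than every power of $\log p$. If $p\alpha(1-\alpha^2)^d-\log(pd\alpha)\to s$, the best possible probability of exact recovery tends to $\exp(-e^{-s})$. A clique search that knows neither $d$ nor $\alpha$ attains this limit. For dense graphs, the best possible $F_1$ score jumps from zero to one at $p\alpha(1-\alpha^2)^d=\log d$. Thus a variable may have order $\sqrt{d\log p}$ parents, while unique children allow only $O(\log p)$.

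## 1 Introduction

A basic task in factor analysis is to decide how many latent variables there are and which observed variables each one affects. In nonlinear models, one approach is to reduce the data to a graph of pairwise dependences and study its cliques. Markham and Grosse-Wentrup (2020) use clique covers for independent factors. Kim and Zhou (2023, 2026) allow dependent factors. They estimate the parent-sharing graph by thresholding a dependence measure, and then extract the maximal cliques that have a vertex of their own. These are the child sets of the factors if every factor has a *unique child*, that is, a child with no other parent.

Kim and Zhou (2026, Proposition 1) support this assumption with a random model. If parents are assigned independently with probability $\alpha$, every factor has a unique child with probability at least
$$1-d\exp\bigl(-p\alpha(1-\alpha)^d\bigr).$$
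This raises the question of which part of the assumption belongs to their method and which part any method would need. One obstruction is unavoidable: an arrow from a factor to a variable is invisible if deleting it leaves the graph unchanged. We ask whether this is the only obstruction, and prove that asymptotically it is.

Under random parent assignment the parent-sharing graph is a random intersection graph (Karoński et al., 1999), and sufficient conditions for reconstructing it are known. Behrisch and Taraz (2006) analyze a greedy clique cover. Nikoletseas et al. (2012) pose the reconstruction problem and treat $d=p^\theta$ with $\theta<1$ and $d\alpha^2=O(1)$. Göbel et al. (2025) give efficient and robust algorithms for dense instances whose child sets are much larger than $\sqrt{p\log p}$. For child sets of a fixed size, Bresler et al. (2024, 2025) obtain thresholds on a polynomial scale, including an all-or-nothing transition. To our knowledge, the point at which a random intersection graph becomes too dense to reconstruct has not been located.

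A clique is a family of pairwise intersecting parent sets, so the problem is also related to random Erdős–Ko–Rado theorems (Balogh et al., 2009; Gauy et al., 2017). The sharp result of Hamm and Kahn (2019) concerns sets of size below $\sqrt{cd\log d}$ with $c<1/4$. At our dense thresholds, parent sets have size at least $\sqrt{(1/2-o(1))d\log d}$.

We make three contributions.

1. We find the limiting optimal probability of exact recovery, including inside the critical window, and give an estimator that attains it (Theorem 2).
2. We prove an all-or-nothing transition for the $F_1$ score, with its exact constant (Theorem 3).
3. We show that large cliques are close to child sets all the way to that transition (Theorem 1). The tool is a Janson-type inequality that remains useful when every pair of events is dependent (Lemma 2).

Section 2 sets up the model and Section 3 describes the obstruction. Section 4 studies large cliques. Section 5 gives the algorithm and the two thresholds, and Section 6 discusses limitations. The proofs are in the appendix.

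## 2 Preliminaries

Let $X_i=g_i(Z,\varepsilon_i)$ for $i\in[p]$, where $Z\in\mathbb R^d$ is latent. The *structure* $A\subseteq[p]\times[d]$ contains $(i,j)$ when $g_i$ depends on $Z_j$. The parent and child sets are
$$F_i=\{j:(i,j)\in A\},\qquad C_j=\{i:(i,j)\in A\}.$$

**Definition 1 (Parent-Sharing Graph).** The graph $\mathcal G$ on $[p]$ joins distinct vertices $i,u$ when $F_i\cap F_u\ne\emptyset$.

Each pair $(i,j)$ belongs to $A$ independently with probability $\alpha$. All limits are taken as $p\to\infty$, and we assume throughout that
$$d\le p,\qquad \frac{\log d}{\log\log p}\to\infty,\qquad \alpha<\tfrac12,\qquad pd\alpha\to\infty. \tag{2.1}$$
We write w.h.p. for "with probability tending to one," and set
$$k=p\alpha,\qquad q=(1-\alpha^2)^d,\qquad \kappa=kq,\qquad \ell=\log(1/\alpha),\qquad s_p=\kappa-\log(dk).$$
Thus $k$ is the mean number of children of a factor, and $q$ is the probability that two variables share no parent.

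Kim and Zhou condition on every variable having a parent, and we do not. This changes probabilities by at most $p(1-\alpha)^d$, which tends to zero if $d\alpha\ge2\log p$, and in particular if $d\alpha^2\ge1$.

An *estimator* is a function of $\mathcal G$. It achieves *exact recovery* if it returns the multiset of nonempty child sets. Let $P^*$ be the largest probability of exact recovery over all estimators, including those that know $d$ and $\alpha$. Partial recovery is measured by
$$F_1(\hat A)=\max_\pi\frac{2|\hat A^\pi\cap A|}{|\hat A|+|A|},$$
where $\pi$ ranges over relabelings of the estimated factors, padded with empty factors if necessary.

## 3 A Necessary Condition via Witnesses

Call $u\ne i$ a *witness* for $(i,j)\in A$ if $F_i\cap F_u=\{j\}$. Deleting $(i,j)$ changes $\mathcal G$ exactly when $(i,j)$ has a witness.

**Condition 1 (Witness Condition).** Every element of $A$ has a witness.

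If every factor has a unique child and at least one further child, Condition 1 holds. The unique child then serves as a witness for all the other children at once. Condition 1 allows a different witness for each child, and the witnesses may have many parents.

**Lemma 1 (Necessity of Witnesses).**
$$P^*\le \mathbb P(\text{Condition 1})+d^2k\exp\bigl(-2(p-1)\alpha(1-\alpha)\bigr).$$

The structure has about $dk$ elements, and each has about $\kappa$ witnesses on average. This leads to the following limit.

**Proposition 1 (Witnesses under Random Parent Assignment).** If $s_p\to s\in[-\infty,\infty]$, then $\mathbb P(\text{Condition 1})\to\exp(-e^{-s})$.

The formula describes two transitions. For small $\alpha$, the condition fails because some factor has only one child. For large $\alpha$, it fails because some child shares a second parent with each of its siblings.

## 4 Locating Child Sets via Large Cliques

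We now consider the range
$$k\ge p^{0.01},\qquad d\alpha^2\le3\log p. \tag{4.1}$$
Smaller child sets will be handled by a local argument. If $d\alpha^2>3\log p$, the graph is complete w.h.p.

To exclude accidental cliques, we must bound the probability that a new parent set meets many given ones. Inside a clique the given sets all intersect, so every two of these events are dependent, and the usual Janson inequality is too weak. The next lemma asks instead that no single element lie in many of the sets.

**Lemma 2 (Hitting Inequality).** Let $B_1,\dots,B_t$ be finite sets with $|B_a\cap B_b|\le w$ for $a\neq b$, and with $(1-\alpha)^{|B_a|}\ge r>0$ for all $a$. Suppose each element lies in at most $D$ of the sets, where $D>0$. If $F$ contains each element independently with probability $\alpha$, then
$$\mathbb P(F\text{ meets every }B_a)\le e^{-(1-\zeta)rt},\qquad \zeta=(1-\alpha)^{-w}\,rt\,(2\alpha w+rD).$$

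Define the *purity* of a nonempty set $S\subseteq[p]$ as $\max_j|S\cap C_j|/|S|$.

**Theorem 1 (Purity of Large Cliques).** Assume (4.1). Fix $\delta\in(0,1)$, $\beta\in[0,1]$ and $a>1-\delta\beta/2$. Then w.h.p. no clique of $\mathcal G$ with at least $\max(k/2,\,2a\ell/q)$ vertices has purity in $[\beta,1-\delta]$.

With $\beta=0$, the theorem says that cliques of size about $k$ lie almost entirely in one child set once $\kappa\ge(2+\epsilon)\ell$. With $\beta>0$, it also applies slightly below $\kappa=2\ell$. There, a clique of size about $k$ either nearly equals a child set or has little overlap with every child set.

## 5 The Large Clique Algorithm

**Algorithm 1.** The inputs are $\mathcal G$ and a number $\eta\in(0,1/4]$.

1. If the maximum degree is at most $p^{0.03}$, return the maximal cliques that contain an edge lying in no other maximal clique, and stop.
2. Call a clique *large* if its size is at least $1-\eta$ times the clique number. Call a large clique *eligible* if it has at most half of its vertices in each clique selected so far. Repeatedly select a largest eligible clique until none remains. Denote the selected cliques by $S_1,\dots,S_{\hat d}$.
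3. Let $T_j$ be the set of vertices that are nonadjacent to at most two other vertices of $S_j$.
4. Return all pairs $(i,j)$ such that some edge $\{i,u\}$ lies in $T_j$ and in no other $T_{j'}$.

Step 1 is the search of Kim and Zhou with an edge in place of a vertex. Such cliques were studied by Wallis and Zhang (1990). Step 4 adapts the "definite defectives" rule from group testing (Aldridge et al., 2014). Step 2 has the following guarantee.

**Lemma 3 (Selection).** Assume (4.1), and suppose $(1-\eta)\kappa\ge(2+\epsilon)\ell$ for fixed $\eta$ and $\epsilon>0$. For every fixed $\delta>0$, w.h.p. Step 2 selects exactly $d$ cliques, and they can be indexed so that
$$|C_j\setminus S_j|\le|S_j\setminus C_j|\le\delta k\qquad\text{for all }j.$$

### 5.1 Exact Recovery

**Theorem 2 (Sharp Threshold for Exact Recovery).** Suppose that
$$p\alpha(1-\alpha^2)^d-\log(pd\alpha)\to s\in[-\infty,\infty].$$
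Then $P^*\to\exp(-e^{-s})$. The probability that Algorithm 1 with $\eta=1/4$ achieves exact recovery has the same limit.

**Remark 1.** Suppose a dependence measure separates edges from nonedges with margin $\gamma$, and each sample dependence is within $\gamma$ of its target except with probability $b(n,\gamma)$. Thresholding at the midpoint then returns $\mathcal G$ except with probability $\binom p2b(n,\gamma)$ (Kim and Zhou, 2026, Lemma 2). Hence, with Algorithm 1, their consistency theorem holds under random parent assignment whenever $s_p\to\infty$, without unique children.

### 5.2 Partial Recovery

**Theorem 3 (All-or-Nothing Transition).** Suppose $d\alpha^2\to\infty$ and $d\alpha^2\le3\log p$. Fix $\epsilon\in(0,1)$.

(a) If $p\alpha(1-\alpha^2)^d\ge(1+\epsilon)\log d$, then the cliques selected in Step 2 with $\eta=\epsilon/4$ satisfy $\hat d=d$ w.h.p., and their $F_1$ score tends to one in probability.

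(b) If $p\alpha(1-\alpha^2)^d\le(1-\epsilon)\log d$, then $\mathbb E F_1(\hat A)\to0$ for every estimator.

**Example 1.** Let $d=\lfloor p^\theta\rfloor$ with $0<\theta\le1$. A given factor has a unique child with probability at most $p\alpha(1-\alpha)^{d-1}$. This tends to zero once the mean number of parents $d\alpha$ exceeds $2\log p$. Now let $d\alpha=t\sqrt{d\log p}$ for fixed $t>0$, so that $\kappa=p^{1-\theta/2-t^2+o(1)}$. Exact recovery succeeds w.h.p. if $t^2<1-\theta/2$, and is impossible if $t^2>1-\theta/2$. At the transition, only a fraction $p^{-(1-\theta/2)+o(1)}$ of the pairs are nonadjacent.

## 6 Discussion

Under random parent assignment, the parent-sharing graph determines the structure essentially whenever each arrow leaves a trace in it. This remains true long after unique children have disappeared. Approximate recovery of a dense structure is possible up to the counting bound: at $\kappa\sim\log d$, the entropy of $A$ matches that of $\binom p2$ independent edges of the same density.

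The results have three limitations. Step 2 searches for maximum cliques, and we do not claim that the dense thresholds can be reached in polynomial time. The impossibility statements concern estimators that see only $\mathcal G$, and the full distribution of $X$ may carry more information. Finally, (2.1) excludes polylogarithmic $d$, where fluctuations in the number of parents can affect the threshold.

## Appendix A Proofs

### A.1 Conventions and a Local Estimate

Put $L=\log p$. By passing to subsequences, we may assume that each case distinction below holds for all large $p$. The symbol $\xi$ denotes a quantity that is $O(L^{-c})$ for every fixed $c$, uniformly in the indices involved. We write $x\lesssim y$ for $x\le L^{O(1)}y$. A binomial variable $N$ with mean at least $\mu\ge y>0$ satisfies
$$\mathbb P(N\le y)\le e^{-\mu}(e\mu/y)^y. \tag{A.1}$$

Under (4.1) we have $\alpha\le\sqrt{3L/d}$. Hence $\alpha=\xi$, $\log L=o(\ell)$ and $\ell\le L$. Call a family of parent sets *regular* if
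$$\bigl||F_i|-d\alpha\bigr|\le L\sqrt{d\alpha}+L^2\quad\text{for all }i,\qquad |F_i\cap F_u|\le L^2\quad\text{for all }i\ne u.$$
By Bernstein's inequality, the whole family is regular except with probability $e^{-\Omega(L^2)}$. This exceptional event does not affect expectations of polynomially bounded quantities. Since $\alpha(L\sqrt{d\alpha}+L^2)=\xi$ and $d\alpha^3=\xi$, regular sets satisfy
$$(1-\alpha)^{|F_i|}=q(1+\xi),\qquad(1-\alpha)^{|F_i\cup F_u|}=q^2(1+\xi). \tag{A.2}$$
Bernstein's inequality also gives, w.h.p. and for all $j\neq j'$,
$$|C_j|=k(1+\xi),\qquad|C_j\cap C_{j'}|=o(k). \tag{A.3}$$

The *tight regime* is (4.1) together with $\kappa\le100L$. In it, $q\le100L/k=\xi$. Therefore
$$d\alpha^2\to\infty,\qquad k\ge\sqrt p\ge\sqrt d\ge1/\alpha. \tag{A.4}$$

For $v\in[p]$, $j\in[d]$ and a fresh random parent set $F$, define the event
$$W_{vj}=\{j\in F,\ F\cap F_v\subseteq\{j\}\}.$$
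If $j\in F_v$, this event describes a witness for $(v,j)$. If $j\notin F_v$, it describes a nonneighbor of $v$ in $C_j$.

**Lemma 4.** In the tight regime, condition on regular parent sets for a set $V$ of $O(1)$ vertices. Take $m=O(1)$ distinct pairs $(v,j)$ with $v\in V$. Let $N$ count the vertices outside $V$ whose parent set satisfies at least one of the corresponding events $W_{vj}$. Then
$$\mathbb P(N=0)=(1+o(1))e^{-m\kappa},\qquad\mathbb P(N\le4m)\lesssim e^{-m\kappa}.$$
The same holds if one event $W_{vj}$ is replaced by $W_{vj}\cap\{F\cap J=\emptyset\}$, where $j\notin J$ and $|J|=O(1)$.

*Proof.* By (A.2), each event has probability $\alpha q(1+\xi)$. Two events with different factors occur together with probability at most $2\alpha^2q$. Two with the same factor occur together with probability at most $2\alpha q^2$. Since $\alpha=\xi$ and $q=\xi$, the union has probability $m\alpha q(1+\xi)$. Thus $N$ is binomial with $p-O(1)$ trials and mean $m\kappa+o(1)=O(L)$, which gives both claims. ∎

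### A.2 Proof of Lemma 1

A maximum a posteriori estimator attains $P^*$. The probability of a given multiset of child sets is
$$\frac{d!}{\prod_Cm_C!}\,\alpha^{|A|}(1-\alpha)^{pd-|A|},$$
where $m_C$ is the multiplicity of $C$, including $C=\emptyset$.

Suppose $(i,j)\in A$ has no witness and $C_j\setminus\{i\}$ is not another child set. Deleting $(i,j)$ preserves $\mathcal G$ and multiplies the displayed probability by at least $(1-\alpha)/\alpha>1$. So the estimator does not return $A$.

The probability that $C_{j'}=C_j\setminus\{i\}$ for some $j\ne j'$ and $i\in C_j$ is at most $d^2p\alpha(1-2\alpha(1-\alpha))^{p-1}$. ∎

### A.3 Proof of Proposition 1

Let $N$ count the elements of $A$ with no witness, and put $\lambda=dke^{-\kappa}=e^{-s_p}$.

*Case 1: $k\le p^{0.01}$.* Here $k-\kappa\le kd\alpha^2=o(1)$ and $k\alpha=o(1)$. The number $N_1$ of factors with exactly one child is binomial with $d$ trials and mean $(1+o(1))\lambda$. Hence $\mathbb P(N_1=0)\to\exp(-e^{-s})$. Since $N_1\le N$, this settles $s=-\infty$.

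Otherwise $\lambda$ is bounded. Except with probability $e^{-\Omega(L^2)}$, all parent sets have size at most $2p^{0.01}$. Given such a set $F_i\ni j$, each other vertex is independently a witness for $(i,j)$ with probability at least $\alpha(1-2\alpha p^{0.01})$. It follows that $\mathbb EN\le\lambda+o(1)$. Thus $\mathbb E(N-N_1)\to0$.

*Case 2: $d\alpha^2>3L$.* W.h.p. $C_1\neq\emptyset$, and every two vertices share a parent other than $Z_1$. Then $N>0$. Also $s_p\to-\infty$.

*Case 3: (4.1) holds and $\kappa>100L$.* Here $s_p\to\infty$, and (A.2) gives $\mathbb EN\le pd\,e^{-\kappa/2}+o(1)\to0$.

*Case 4: the tight regime.* Fix $m$ distinct pairs, and let $V$ be the set of their vertices. The pairs all belong to $A$ with probability $\alpha^m$. Given this, with probability $1-o(1)$ the parent sets in $V$ are regular and every two of them share at least two elements, because $d\alpha^2\to\infty$. In that case $V$ contains no witness for any of the pairs.

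By Lemma 4, the $m$th factorial moment of $N$ is therefore $(1+o(1))\lambda^m+o(1)$. The claim follows from Markov's inequality if $\lambda\to0$, from Chebyshev's inequality if $\lambda\to\infty$, and from the method of moments for the Poisson distribution otherwise. ∎

### A.4 Proof of Lemma 2

We follow the sequential argument of Boppana and Spencer (1989), with a different bound on the dependence term.

Attach an independent $\{0,1\}$-valued coin to each set. Let $M_a$ be the event that $F\cap B_a=\emptyset$ and coin $a$ is zero, and choose the biases so that $\mathbb P(M_a)=r$. Let $Q_b$ be the increasing event that none of $M_1,\dots,M_b$ occurs. It suffices to bound $\mathbb P(Q_t)$, and we may assume $\mathbb P(Q_t)\ge e^{-rt}$.

Fix $b$. For $a<b$, define $M_a'$ as $M_a$ with $B_a\setminus B_b$ in place of $B_a$. Let $Q'$ be the event that no $M_a'$ occurs. Then $Q'\subseteq Q_{b-1}$ and $Q'$ is independent of $M_b$. Hence
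$$\mathbb P(M_b\mid Q_{b-1})\ge r\,\mathbb P(Q'\mid Q_{b-1}).$$

On $Q_{b-1}\setminus Q'$, there is an $a<b$ for which $M_a'$ occurs and $F$ meets $B_a\cap B_b$. Condition on $F\cap B_b$. In the remaining variables, $Q_{b-1}$ is increasing, while $M_a'$ is decreasing and has probability at most $r(1-\alpha)^{-w}$. By Harris's inequality they are negatively correlated. Averaging and summing over $a$ gives
$$1-\mathbb P(Q'\mid Q_{b-1})\le r(1-\alpha)^{-w}\,\mathbb E[Y\mid Q_{b-1}],\qquad Y=\sum_{a<b}|F\cap B_a\cap B_b|.$$

The variable $Y$ is a sum of independent indicators with weights in $[0,D]$ and total weight at most $tw$. So $\mathbb Ee^{Y/D}\le e^{2\alpha tw/D}$. By Jensen's inequality,
$$\mathbb E[Y\mid Q_{b-1}]\le D\log\frac{\mathbb Ee^{Y/D}}{\mathbb P(Q_{b-1})}\le2\alpha tw+Drt.$$
Thus $\mathbb P(M_b\mid Q_{b-1})\ge(1-\zeta)r$. Multiplying the complementary probabilities over $b$ proves the lemma. ∎

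### A.5 Proof of Theorem 1

We may assume that the parent sets are regular. Suppose $S$ is a clique of the excluded kind, with $|S|=n$. Put $D=n/L^3$ and $K=\{j:|S\cap C_j|>D\}$. Regularity gives
$$\sum_j|S\cap C_j|\,(|S\cap C_j|-1)\le n^2L^2,$$
so $|K|\le2L^8$. Give $i\in S$ the type $\min(|F_i\cap K|,2)$, and let $x_0,x_1,x_2$ be the fractions of the three types. The lower bound on purity implies $x_1+x_2\ge\beta$.

We take a union bound over $S$, $K$ and the types. Since $n\ge k/2$, the number of choices is at most
$$(2e/\alpha)^n(d+1)^{2L^8}3^n=e^{(1+o(1))n\ell}.$$
For a fixed choice, the prescribed types occur with probability at most
$$(2L^8\alpha)^{(x_1+2x_2)n}=e^{-(x_1+2x_2-o(1))n\ell}.$$

Condition on the sets $F_i\cap K$ for $i\in S$, with no element of $K$ occurring in more than $(1-\delta)n$ of them. Call two vertices *separated* if these sets are disjoint. A vertex of type 0 is separated from $n-1$ others, and a vertex of type 1 from at least $\delta n$ others. There are therefore at least $(x_0+\delta x_1-o(1))n^2/2$ separated pairs.

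Now reveal the independent sets $F_i\setminus K$ one at a time. Abandon the process if the revealed parent sets are not regular, or if an element outside $K$ has occurred more than $D$ times. For $S$ to be a clique, each new set must meet the sets of all earlier vertices from which its vertex is separated.

By (A.2) and $n\ge2a\ell/q$, Lemma 2 applies at each step with $w=L^2$ and a common value $r=(2a-o(1))\ell/n$. Its error term is
$$\zeta=O\bigl(L(\alpha L^2+L^{-2})\bigr)=o(1).$$
So the process is completed and yields a clique with probability at most $e^{-(a(x_0+\delta x_1)-o(1))n\ell}$.

The product of the three bounds is
$$\exp\Bigl(-n\ell\bigl[(a-1)x_0+a\delta x_1+x_2-o(1)\bigr]\Bigr).$$
If $a>1$, the bracket is at least $\min(a-1,\delta)-o(1)$. If $a\le1$, then $a>1/2$ and the bracket is at least $\delta\beta/2-(1-a)-o(1)$. In both cases it is bounded away from zero. Summing over $n\ge k/2$ completes the proof. ∎

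### A.6 Proof of Lemma 3

Choose $0<\delta'<\min(\eta,\delta/2,1/10)$. By (A.3), large cliques have at least $(1-\eta-o(1))k$ vertices. By Theorem 1 with $\beta=0$ and $a=1+\epsilon/4$, each large clique $S$ has a label $j$ with $|S\setminus C_j|\le\delta'|S|$. In particular, the clique number is at most $(1+o(1))k/(1-\delta')$, and every child set is large.

Suppose inductively that the selected cliques have distinct labels, and that the one labeled $j$ satisfies $|S_j|\ge|C_j|$. Then
$$|C_j\setminus S_j|\le|S_j\setminus C_j|\le\delta'|S_j|\le\delta k.$$
A large clique $S$ whose label $j$ is already used is ineligible, since $|S\setminus S_j|\le\delta'|S|+\delta'|S_j|<|S|/2$. If $j$ is unused, then $C_j$ is eligible, since it meets each selected clique in at most $2\delta'k+o(k)$ vertices.

Thus the procedure continues until every label is used. Each new clique has an unused label $j$ and is at least as large as $C_j$. ∎

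### A.7 Proof of Theorem 2

**The upper bound.** The error term in Lemma 1 tends to zero if $k\ge p^{0.01}$. If $k<p^{0.01}$ and $s_p$ is bounded below, then $k\to\infty$ and the term is $O(d^2ke^{-2k})=O(1/k)$. In both cases Proposition 1 gives the bound.

In the remaining case, $k<p^{0.01}$ and $s_p\to-\infty$. By Section A.3, w.h.p. there are $m\ge1$ factors with exactly one child. Condition on which factors these are and on all other child sets. This determines $\mathcal G$, while the $m$ children remain independent and uniform. Any guess of their multiset is correct with probability at most $m!/p^m\le1/p$.

It remains to assume that $s_p$ is bounded below, and to show that w.h.p. the algorithm succeeds whenever Condition 1 holds. Since then $\kappa\ge1$, we have $d\alpha^2\le L$.

If $k\le p^{0.01}$, the maximum degree is at most $4p^{0.02}$ w.h.p. If $k\ge p^{0.04}$, it exceeds $p^{0.03}$ w.h.p. So it suffices to analyze Step 1 for $k\le p^{0.04}$, and Steps 2–4 under (4.1).

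**Step 1.** View $A$ as a bipartite graph. Call a pair $u,v\in C_j$ *bad* if it is joined by a path of length at most four that avoids $j$. Given $C_j$, a fixed pair is bad with probability at most $d\alpha^2+d^2p\alpha^4=O(k^4/p)$. The expected number of child sets of size two or three is $O(dk^3e^{-k})=O(k^2)$. So w.h.p. none of them contains a bad pair.

If $|C_j|\ge4$, fix two disjoint pairs in it. If both are bad, the union of the two paths has the four fixed vertices, $x\le6$ further vertices, and at most two components. It thus has at least $x+2$ edges. This happens with probability $O(\sum_{x\le 6}p^x\alpha^{x+2})=O(k^8/p^2)=o(1/d)$.

Hence w.h.p. each child set of size at least two has a pair $u,v$ that is not bad. This pair has no other common parent, and all its common neighbors lie in $C_j$. So these child sets are distinct, and $C_j$ is the only maximal clique containing $\{u,v\}$. No other clique is returned, because every edge lies in one of these maximal cliques. Condition 1 excludes child sets of size one, so Step 1 succeeds.

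**Step 2.** In the tight regime, (A.4) and $\kappa\ge\log(dk)-O(1)$ give
$$\kappa\ge3\ell-O(1),\qquad\kappa\ge L/2,\qquad de^{-\kappa}=O(1/k),\qquad pe^{-\kappa}=O(d^{-1/2}). \tag{A.5}$$
Outside it, $\kappa>100\ell$. So Lemma 3 applies with $\eta=1/4$ in both cases. We improve its conclusion to $|S_j\setminus C_j|\le2$.

For $M\subseteq[p]\setminus C_j$, let $\Gamma_j(M)$ be the number of vertices of $C_j$ with a nonneighbor in $M$. Put $m_0=\lfloor k/(10^4L)\rfloor$ and $\kappa'=\min(\kappa,100L)$. Fix $j$ and $M$ with $|M|=m\le m_0$, and condition on regular parent sets in $M$ that omit $j$. By (A.2) and the second moment inequality, a fresh parent set is disjoint from at least one of them with probability at least $(1-\xi)mq/(1+mq)$. Thus $\Gamma_j(M)$ is binomial with mean at least
$$\frac{(1-\xi)m}{1/\kappa+m/k}\ge0.98\,m\kappa'. \tag{A.6}$$
By (A.1),
$$\mathbb P\bigl(\Gamma_j(M)\le0.1\,m\kappa'\bigr)\le e^{-0.6m\kappa'}.$$

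There are three ranges to consider.

- If $\kappa>100L$, this bound is summable over all $j$ and all $M$ with $1\le m\le m_0$, and the sum tends to zero.
- In the tight regime, the same holds for $k/L^3<m\le m_0$. Here we use $\binom pm\le e^{(1+o(1))m\ell}$ and (A.5).
- In the tight regime with $m\le k/L^3$, the left side of (A.6) is at least $m(\kappa-1)$. So $\mathbb P(\Gamma_j(M)\le m)\le(e^2\kappa e^{-\kappa})^m$. By (A.5), the sum over $j$ and all $M$ with $m\ge3$ is at most $d\sum_{m\ge3}(O(L)d^{-1/2})^m=o(1)$.

Thus w.h.p. $\Gamma_j(M)>|M|$ whenever $3\le|M|\le m_0$. Moreover, $\Gamma_j(M)>m_0L/20>10^{-6}k$ when $|M|=m_0$. By monotonicity, $\Gamma_j(M)>|M|$ for all $3\le|M|\le10^{-6}k$.

Take $M=S_j\setminus C_j$. Lemma 3 gives $|M|\le10^{-6}k$. Since $S_j$ is a clique, $\Gamma_j(M)\le|C_j\setminus S_j|\le|M|$. Hence $|C_j\setminus S_j|\le|S_j\setminus C_j|\le2$.

**Steps 3 and 4.** It follows that $C_j\subseteq T_j$, and that each $v\in T_j\setminus C_j$ has at most four nonneighbors in $C_j$. Step 4 returns no false pair, because an edge lies in $T_j$ for each common parent $j$ of its endpoints.

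If $\kappa>100L$, the case $m=1$ above shows that $T_j=C_j$. Then every pair with a witness is returned.

In the tight regime, call $j$ *suspect* for $v$ if $v\notin C_j$ and $v$ has at most four nonneighbors in $C_j$. For $(i,j)\in A$, let $J$ be the set of factors suspect for $i$. Let $U$ be the set of witnesses of $(i,j)$ that have some suspect factor.

By Lemma 4, (A.4) and (A.5), the expected number of vertices with three suspect factors is $\lesssim p(de^{-\kappa})^3\lesssim1/k$. The expected number of $(i,j)\in A$ with $|U|\ge4$ is $\lesssim dk\,\kappa^4(de^{-\kappa})^4\lesssim1/k$. So w.h.p. $|J|\le2$ and $|U|\le3$ for all $(i,j)\in A$.

Suppose $(i,j)$ has a witness but is not returned. For each witness $u$ there is a $j'\ne j$ with $\{i,u\}\subseteq T_{j'}$. If $u\notin C_{j'}$, then $u\in U$. If $u\in C_{j'}$, then $i\notin C_{j'}$, and so $j'\in J$. Therefore $|J|+|U|\ge1$, and every witness outside $U$ has a parent in $J$.

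Sum over $i,j,J,U$ and a suspect factor $j_u$ for each $u\in U$. Apply Lemma 4 with $V=\{i\}\cup U$ to the events
$$W_{ij}\cap\{F\cap J=\emptyset\},\qquad W_{ij'}\ \ (j'\in J),\qquad W_{uj_u}\ \ (u\in U).$$
Outside $V$, the first never occurs, and each of the others occurs at most four times. For given sizes of $J$ and $U$, the total probability is
$$\lesssim dke^{-\kappa}\,\kappa^{|U|}(de^{-\kappa})^{|J|+|U|}\lesssim1/k.$$
So w.h.p. every pair with a witness is returned. Proposition 1 completes the proof. ∎

### A.8 Proof of Theorem 3

The assumptions give $k\ge\sqrt p$ and $2\ell=(1+o(1))\log d$. Part (a) follows from Lemma 3, since $\delta$ is arbitrary.

For part (b), we show that partial recovery would let us compress a slightly larger graph, which by part (a) cannot be compressed. Deducing impossibility below a threshold from recovery above it is a standard approach to all-or-nothing transitions; see, for example, Niles-Weed and Zadik (2021).

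Write $H$ for entropy and $h$ for binary entropy. Since $h(\alpha)\sim\alpha\ell$ and $h(q)\sim qd\alpha^2$,
$$H(A)\sim dk\ell,\qquad H(\mathcal G)\le\tfrac12p^2h(q)\sim\tfrac12dk\kappa. \tag{A.7}$$

**Posterior overlap.** Suppose $\mathbb EF_1(\hat A)\ge\gamma>0$ along a subsequence. If $|\hat A|\le8dk/\gamma$, let $R$ be the optimally relabeled estimate, restricted to the $d$ true factors. Otherwise let $R=\emptyset$.

With probability at least $\gamma/3$, both $F_1(\hat A)\ge\gamma/2$ and $dk/2\le|A|\le2dk$ hold. On this event, $|\hat A|\le8dk/\gamma$ and $|R\cap A|\ge\gamma dk/8$.

Put $Y=(\mathcal G,R)$. Given $\mathcal G$, the set $R$ is specified by assigning at most one estimated factor to each true factor. Hence $H(Y\mid\mathcal G)=O(dL)=o(dk)$. Let $y_{ij}=\mathbb P((i,j)\in A\mid Y)$. The Cauchy–Schwarz inequality gives
$$\mathbb E\sum_{i,j}y_{ij}^2\ge\frac{(\mathbb E|R\cap A|)^2}{\mathbb E|R|}\ge c\,dk \tag{A.8}$$
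for a constant $c\in(0,1)$.

Suppose first that $\kappa=o(\ell)$. The entries of $A$ are independent, so
$$\sum_{i,j}\mathbb E\,\mathrm{KL}(y_{ij}\|\alpha)\le H(Y)=o(dk\ell).$$
From $\mathrm{KL}(y\|\alpha)\ge y\log(y/\alpha)-y$ we get $y^2\le\sqrt\alpha\,y+\mathrm{KL}(y\|\alpha)/(\ell/2-1)$. Summing this inequality contradicts (A.8).

We may therefore assume that $\kappa/\ell$ is bounded below. Adding independent observed variables while keeping $\kappa\le2\ell$ then multiplies $p$ by a bounded factor. If we keep $R$ and enlarge $\mathcal G$, (A.8) still holds with a smaller constant $c$ that does not depend on how many variables are added. Set
$$\beta=c/4,\qquad\delta=\min(\beta/4,10^{-3}),\qquad0<\epsilon_0<\min(\epsilon,\delta\beta/4).$$
Add variables until $\kappa\sim2(1-\epsilon_0)\ell$, and keep the same notation for the enlarged model.

**Overlap forces agreement.** Let $A'$ be a conditionally independent copy of $A$ given $Y$, with parent sets $F_i'$ and child sets $C_j'$. It has the same distribution and the same graph as $A$. By (A.8), $\mathbb E|A\cap A'|\ge c\,dk$. Define
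$$J=\bigl\{j:\ \bigl||C_j'|-k\bigr|\le\delta k,\ \ |C_j'\setminus C_j|\le\delta|C_j'|\bigr\}.$$

W.h.p. every $C_j'$ is a clique of size $(1+o(1))k$, and Theorem 1 applies with $a=1-2\epsilon_0$. If $|C_j'\cap C_j|\ge\beta|C_j'|$, then $C_j'$ has purity above $1-\delta$. By (A.3), the factor attaining this purity must be $j$, so $j\in J$. Consequently $c\,dk\le\beta dk+k\,\mathbb E|J|+o(dk)$, and
$$\mathbb E|J|\ge cd/2. \tag{A.9}$$

**Compressing a new vertex.** Let $F$ be a fresh parent set. Put $O_i=\mathbf 1\{F\cap F_i=\emptyset\}$ and $O=(O_1,\dots,O_p)$. With $B_i=F_i'\cap J$, define
$$r_i=q\,\frac{10^{-|F\cap B_i|}}{(1-0.9\alpha)^{|B_i|}}.$$
This is a function of $(F\cap J,A',J)$, and $\mathbb Er_i=q$. Describe $F\cap J$ first, and then predict $O_i=1$ with probability $r_i/(1+r_i)$. Since entropy is at most cross-entropy,
$$H(O\mid A',J)\le h(\alpha)\,\mathbb E|J|+\sum_i\mathbb E\bigl[O_i\log(1/r_i)+r_i\bigr].$$
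Moreover,
$$\mathbb E\bigl[O_i\log(1/r_i)\mid A,A'\bigr]\le(1-\alpha)^{|F_i|}\bigl(\log(1/q)+3\alpha|B_i\setminus F_i|-0.9\alpha|B_i|\bigr).$$
The definition of $J$ gives $\sum_i|B_i|\ge(1-\delta)k|J|$ and $\sum_i|B_i\setminus F_i|\le2\delta k|J|$. Using (A.2), (A.9) and $\kappa\ge1.99\ell$, we obtain
$$\begin{aligned}
H(O\mid A',J)&\le(1+o(1))\,p\,h(q)-\bigl(0.8\alpha\kappa-h(\alpha)\bigr)\mathbb E|J|\\
&\le(1+o(1))\,p\,h(q)-c\,d\alpha\ell/4.
\end{aligned}\tag{A.10}$$

**The contradiction.** Fix $0<\nu<c\epsilon_0/8$. Add $m$ further independent variables so that the resulting model $(A^*,\mathcal G^*)$ has $\kappa^*\sim2(1+\nu)\ell$. Then $\epsilon_0p\le m\le p$, so $k^*\le2k$.

Given $Y$, the copy $A'$ is independent of $\mathcal G^*$. Therefore
$$H(\mathcal G^*)\le H(Y)+H(J)+\binom m2h(q)+m\,H(O\mid A',J).$$
By (A.7), (A.10) and $H(J)\le d$,
$$H(\mathcal G^*)\le(1+\nu+o(1))\,dk^*\ell-\tfrac14c\epsilon_0\,dk\ell\le\bigl(1+\nu-\tfrac18c\epsilon_0+o(1)\bigr)dk^*\ell. \tag{A.11}$$

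On the other hand, part (a) applies to $\mathcal G^*$. Replace its output by the empty structure unless it has $d$ factors and at most $2dk^*$ elements. After relabeling, this estimate differs from $A^*$ in $o(dk^*)$ entries in expectation. By concavity of $h$,
$$H(A^*\mid\mathcal G^*)\le\log d!+(p+m)d\,h(o(\alpha))=o(dk^*\ell).$$
Hence $H(\mathcal G^*)\ge(1-o(1))\,dk^*\ell$, which contradicts (A.11). ∎
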